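\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GM}{\mathcal{G}_\gamma}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Convergence Proof for Proximal Variance Reduction\\ with Structured Finite-Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variance-reduced finite-difference methods minimize a finite sum using only the values of its terms. Rando, Traor\'e, Molinari, Rosasco and Villa introduced such a method, VR-SZD, which takes differences along random orthogonal directions, and proved a convergence rate for non-convex composite objectives. Their proof goes through a smoothed objective and a Lyapunov function with recursively defined coefficients. We give a short, self-contained proof that needs neither. Each inner step satisfies a descent inequality up to a remainder proportional to the deviation of its mean squared length from the average over the inner loop, and these remainders add up to zero. The argument proves the original theorem with a larger range of stepsizes and a smaller discretization error. A weighted sum of the same inequality gives the linear rate under the Polyak-\L{}ojasiewicz condition.
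\end{abstract}

\section{Introduction}\label{sec:introduction}

In black-box finite-sum optimization, one minimizes an average of $n$ functions of $d$ variables, possibly with a convex regularizer, without access to derivatives. A common strategy is to run SVRG \cite{svrg} with finite differences in place of gradients \cite{huang,ji,kazemi}. In the algorithm VR-SZD of Rando, Traor\'e, Molinari, Rosasco and Villa \cite{vrszd}, the differences in the inner loop are taken along $\ell\le d$ random orthonormal directions. Their main result \cite[Theorem 1]{vrszd} bounds the mean squared norm of the gradient mapping along the iterates. It leads to a complexity of $\mathcal{O}(dn^{2/3}\varepsilon^{-1})$ function evaluations for accuracy $\varepsilon$.

Any proof of this result has to deal with two facts. First, finite differences are biased estimates of the gradient. In \cite{vrszd} they are treated as unbiased estimates of the gradient of a smoothed function, which must then be compared with the original one. Second, the variance of the search direction grows with the distance from the point where the inner loop started. In \cite{vrszd} this distance is followed from one step to the next by a Lyapunov function. Altogether, the proof rests on nine lemmas and a proposition, some of them quoted from other works.

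We show that both constructions can be removed. By Taylor's formula, the search direction is always close to an unbiased estimate of the gradient of the \emph{original} function, so no smoothing is needed. The distance from the starting point is at most the length of the whole inner path. This crude bound is the same at every inner step, so it leaves no recursion to solve, and it is strong enough for the full theorem.

\paragraph*{Contributions.}
\begin{itemize}
\item We prove \cite[Theorem 1]{vrszd} with two short lemmas and one summation. The tools are Taylor's inequality, the quadratic growth of a strongly convex function, the variance of a sample mean and the Cauchy-Schwarz inequality.
\item The resulting bound allows stepsizes at least twice as large, and its discretization term is smaller by a factor of at least $\ell$.
\item We obtain the linear rate of \cite[Theorem 2]{vrszd} by inserting weights in the same summation.
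\end{itemize}
Section \ref{sec:setting} recalls the algorithm and identifies the origin of each ingredient. Section \ref{sec:main} states the results, and Section \ref{sec:conclusions} concludes. Complete proofs are in Appendices \ref{app:preliminary} and \ref{app:proofs}.

\section{Problem Setting \& Algorithm}\label{sec:setting}

Given $f_1,\dots,f_n:\R^d\to\R$ and $h:\R^d\to\R\cup\{+\infty\}$, the problem is
\begin{equation*}
\min_{x\in\R^d} F(x):=f(x)+h(x),\qquad f:=\frac1n\sum_{i=1}^n f_i ,
\end{equation*}
and its optimal value $\min F$ is finite. We call $h$ \emph{proximable} if
\begin{equation*}
\prox_{\gamma h}(x):=\argmin_{y\in\R^d}\Big\{h(y)+\frac1{2\gamma}\|y-x\|^2\Big\}
\end{equation*}
exists for all $x\in\R^d$ and $\gamma>0$. Let $e_1,\dots,e_d$ be the canonical basis, $O(d)$ the orthogonal group and $[n]:=\{1,\dots,n\}$. For $\beta>0$, $G\in O(d)$ and $\ell\in[d]$, the two gradient surrogates of \cite{vrszd} are
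\begin{equation*}
g(x,\beta):=\sum_{j=1}^d\frac{f(x+\beta e_j)-f(x)}{\beta}\,e_j,
\qquad
\hat g_i(x,G,\beta):=\frac d\ell\sum_{j=1}^\ell\frac{f_i(x+\beta Ge_j)-f_i(x)}{\beta}\,Ge_j .
\end{equation*}

\begin{algorithm}[H]
\caption{VR-SZD \cite{vrszd}}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0^0\in\R^d$; integers $m,b\ge1$ and $\ell\in[d]$; stepsize $\gamma>0$; positive numbers $(\beta_\tau)_{\tau\ge0}$
\For{$\tau=0,1,\dots$}
  \For{$k=0,\dots,m-1$}
    \State Draw $i_1,\dots,i_b\in[n]$ and $G_1,\dots,G_b\in O(d)$ uniformly, independently of each other and of the past
    \State $v_k^\tau=g(x_0^\tau,\beta_\tau)+\frac1b\sum_{j=1}^b\big(\hat g_{i_j}(x_k^\tau,G_j,\beta_\tau)-\hat g_{i_j}(x_0^\tau,G_j,\beta_\tau)\big)$
    \State $x_{k+1}^\tau=\prox_{\gamma h}(x_k^\tau-\gamma v_k^\tau)$
  \EndFor
  \State $x_0^{\tau+1}=x_m^\tau$
\EndFor
\end{algorithmic}
\end{algorithm}
\noindent Since $g(x_0^\tau,\beta_\tau)$ is computed only once, an outer iteration costs $n(d+1)+2mb(\ell+1)$ evaluations.

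\paragraph*{Notation.} Norms are Euclidean, $I$ is the identity matrix and $\mathrm e$ is Euler's number. Within a fixed outer iteration we drop $\tau$ from $x_k^\tau$ and $v_k^\tau$, and $\E_k$ denotes expectation conditional on all draws made before inner step $k$. We suppose that $F(x_0^0)<+\infty$, since otherwise the bounds below are trivial.

\subsection{Related Works}

We know of no proof of \cite[Theorem 1]{vrszd} other than the original one. Each estimate we use has a precedent, given below. Our contribution is to show that together they make the rest of the analysis unnecessary.

\paragraph*{Finite-difference Estimates.} The smoothing argument of \cite{vrszd} relies on an identity derived from Stokes' theorem \cite{flaxman}. We compare the surrogate with a projected gradient instead. This is the approach of Kozak, Molinari, Rosasco, Tenorio and Villa, and inequality \eqref{eq:projection} below is a rescaled form of their estimate \cite[Lemma 4.1]{kozak}. Randomly projected exact gradients were combined with SVRG-type variance reduction in \cite{ssd}. More recently, Zhang and Tang \cite{zivr} used the comparison with projected gradients for a different, single-loop algorithm, which attains the same complexity as VR-SZD.

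\paragraph*{Analyses of Proximal Variance Reduction.} The Lyapunov function of \cite{vrszd} goes back to Reddi, Sra, P\'oczos and Smola \cite{reddi}. The simplest first-order analysis we know is that of ProxSVRG+ by Li and Li \cite{lili18,lili22}. Lemma \ref{lem:step} is the one-step inequality of \cite[Appendix A]{lili22}, and we include its proof. The analysis of ProxSVRG+ has no Lyapunov function, but it still propagates $\|x_k-x_0\|^2$ along the inner loop. It uses Young's inequality with a parameter depending on $k$, and then checks the sign of each resulting coefficient. The same device is used for \cite[Theorem 2]{vrszd}.

We replace this recursion with the single bound \eqref{eq:path}. Paying for the accumulated variance with the sum of the squared steps is customary for recursive gradient estimators \cite{spiderboost,lili22}. Bounding the distance to an old iterate by the intervening steps is customary for methods with delayed gradients \cite{iag,zhu}, and \cite{zhu} points out that the delay in SVRG is at most the loop length. Table \ref{tab:comparison} compares our proof with the original one.

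\begin{table}[H]
\centering
\caption{Tools used to prove the non-convex rate of VR-SZD.}\label{tab:comparison}
\small
\begin{tabular}{lll}
\toprule
Quantity to control & In \cite{vrszd} & Here\\
\midrule
Bias & Smoothing, Stokes' theorem, Taylor's inequality & Taylor's inequality\\
Second moment & Image of the Haar measure, spherical integral & $GG^\top=I$ and symmetry\\
One proximal step & Three lemmas, one quoted from \cite{kazemi} & One chain of inequalities\\
$\|x_k-x_0\|^2$ & Lyapunov function, backward recursion & Cauchy-Schwarz inequality\\
\bottomrule
\end{tabular}
\end{table}

\section{Main Results}\label{sec:main}

We work under the hypothesis of \cite{vrszd}.

\begin{assumption}[$L$-smoothness]\label{ass:smooth}
Each $f_i$ is differentiable and has an $L$-Lipschitz gradient, with $L>0$. The regularizer $h$ is proper, convex and proximable.
\end{assumption}

\noindent Two constants govern the stepsize and the discretization error, respectively:
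\begin{equation*}
\bar L:=L\max\Big\{1,\;m\sqrt{\frac{d}{\ell b}}\Big\},
\qquad
C:=\frac{9L^2d^2}{4\ell}.
\end{equation*}

\subsection{Non-convex Setting}

Stationarity is measured by the gradient mapping and by its mean squared norm along the iterates,
\begin{equation*}
\GM(x):=\frac{x-\prox_{\gamma h}(x-\gamma\nabla f(x))}{\gamma},
\qquad
\eta_m^T:=\frac1{(T+1)m}\sum_{\tau=0}^T\sum_{k=0}^{m-1}\E\|\GM(x_k^\tau)\|^2 .
\end{equation*}

\begin{theorem}[Non-convex rate]\label{thm:nonconvex}
Let Assumption \ref{ass:smooth} hold and let $\gamma\le1/(2\bar L)$. For every $T\ge0$, Algorithm \ref{algo} satisfies
\begin{equation}\label{eq:rate}
\eta_m^T\le\frac{2\,(F(x_0^0)-\min F)}{\gamma m(T+1)}+\frac{2C}{T+1}\sum_{\tau=0}^T\beta_\tau^2 .
\end{equation}
In particular, if $\gamma<\min\Big\{\frac1{4L},\frac{\sqrt{\ell b}}{\sqrt{32(\mathrm e-1)d}\,Lm}\Big\}$ and $\Delta:=\frac12-L\gamma$, then
\begin{equation}\label{eq:original}
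\eta_m^T\le\frac{F(x_0^0)-\min F}{\Delta\gamma m(T+1)}
+\Big(\frac{3d}{\ell b}+2+3d\Big)\frac{L^2d}{\Delta(T+1)}\sum_{\tau=0}^T\beta_\tau^2 .
\end{equation}
\end{theorem}

\noindent The complexity follows by choosing $b$ so that $\bar L=L$.

\begin{corollary}\label{cor:complexity}
Let Assumption \ref{ass:smooth} hold, and let $\varepsilon\in(0,1)$ and $\ell\in[d]$. Take $m=\lceil n^{1/3}\rceil$, $b=\lceil dm^2/\ell\rceil$, $\gamma=1/(2L)$ and $\beta_\tau^2=\varepsilon/(4C)$. Then $\eta_m^T\le\varepsilon$ as soon as $T+1\ge 8L(F(x_0^0)-\min F)/(m\varepsilon)$. For fixed $L$ and initial gap, this takes $\mathcal O(dn+dn^{2/3}\varepsilon^{-1})$ evaluations, where $dn$ accounts for the first outer iteration.
\end{corollary}

\paragraph*{Discussion.} Inequality \eqref{eq:original}, with its stepsize condition, is exactly \cite[Theorem 1]{vrszd}, where $m>1$ is also required. In \eqref{eq:rate}, the constants $4$ and $\sqrt{32(\mathrm e-1)}\approx7.4$ of that condition are both replaced by $2$. The coefficient of the averaged $\beta_\tau^2$ drops from more than $6L^2d^2$ to $4.5\,L^2d^2/\ell$.

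The proof uses one property of the law of $G$: the projection onto the span of its first $\ell$ columns has mean $(\ell/d)I$. This is the condition imposed in \cite{kozak}, and it holds whenever the columns of $G$ are identically distributed. Our results therefore also cover $\ell$ columns drawn uniformly without replacement from any fixed orthogonal matrix, which requires no QR factorization.

\subsection{Non-convex Polyak-\L{}ojasiewicz Setting}

The second result of \cite{vrszd} concerns objectives whose gradient mapping controls the optimality gap.

\begin{assumption}[Revised Polyak-\L{}ojasiewicz]\label{ass:pl}
For the stepsize $\gamma$ in use and some $\mu>0$, we have $\|\GM(x)\|^2\ge2\mu\,(F(x)-\min F)$ whenever $F(x)<+\infty$.
\end{assumption}

\begin{theorem}[Linear rate]\label{thm:pl}
Let Assumptions \ref{ass:smooth} and \ref{ass:pl} hold, let $\gamma\le1/(3\bar L)$, and let $\alpha\in(0,1)$ satisfy $1-\alpha\le\min\{\gamma\mu,1/m\}$. For every $\tau\ge0$, Algorithm \ref{algo} satisfies
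\begin{equation*}
\E[F(x_0^{\tau+1})-\min F]\le\alpha^{m(\tau+1)}\Big(F(x_0^0)-\min F
+\frac{1-\alpha^m}{1-\alpha}\,\gamma C\sum_{i=0}^\tau\frac{\beta_i^2}{\alpha^{m(i+1)}}\Big).
\end{equation*}
\end{theorem}

\paragraph*{Discussion.} In \cite[Theorem 2]{vrszd} this bound is stated with $\alpha=1-\gamma\mu/2$ and with $3L^2d^2/\ell+L^2d/2>C$ in place of $C$, under the condition
\begin{equation*}
\gamma<\min\Big\{\frac1{4L},\ \frac{2}{\mu(2m+1)},\ \frac{\sqrt{b\theta}}{10mL}\sqrt{\frac\ell d}\Big\},
\qquad \theta=1-\frac{\mu\gamma}2-\mu\gamma m .
\end{equation*}
(The right-hand side is printed there with $x_0^\tau$. We read it as $x_0^0$, in agreement with the last line of its proof.) The condition implies $\gamma\le1/(3\bar L)$ and $\gamma\mu<1/m$. Hence Theorem \ref{thm:pl} contains that result, and also permits the smaller factor $\alpha=1-\gamma\mu$. The proof in \cite{vrszd} ends with the constant $(\frac{3d}{\ell b}+2+3d)L^2d$, which is larger than the one in the statement. Theorem \ref{thm:pl} shows that the stated constant is valid.

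\section{Conclusions}\label{sec:conclusions}

Both convergence theorems for VR-SZD follow from inequality \eqref{eq:key} below, summed with equal weights in the non-convex case and with geometric weights in the Polyak-\L{}ojasiewicz case. We have not optimized the constants, and the order of the complexity is the one found in \cite{vrszd}. The summation depends on the search direction only through a bound of the form given in Lemma \ref{lem:direction}. It therefore also applies to first-order proximal SVRG, which is the case $\ell=d$ with exact derivatives.

\appendix

\section{Preliminary Results}\label{app:preliminary}

Assumption \ref{ass:smooth} is in force throughout. We use two textbook facts. A function $\varphi$ with $L$-Lipschitz gradient, such as $f_i$ or $f$, satisfies Taylor's inequality
\begin{equation}\label{eq:taylor}
|\varphi(y)-\varphi(x)-\scal{\nabla\varphi(x)}{y-x}|\le\frac L2\|y-x\|^2 .
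\end{equation}
A $(1/\gamma)$-strongly convex function $q$ with minimizer $y^*$ satisfies, for every $y$,
\begin{equation}\label{eq:growth}
q(y^*)\le q(y)-\frac1{2\gamma}\|y-y^*\|^2 .
\end{equation}

\begin{lemma}[One proximal step]\label{lem:step}
Let $F(x)<+\infty$, $v\in\R^d$ and $x^+:=\prox_{\gamma h}(x-\gamma v)$. Then
\begin{equation*}
F(x^+)\le F(x)-\frac\gamma2\|\GM(x)\|^2+\frac\gamma2\|v-\nabla f(x)\|^2-\frac{1-\gamma L}{2\gamma}\|x^+-x\|^2 .
\end{equation*}
\end{lemma}

\begin{proof}
Put $u:=v-\nabla f(x)$ and $Q(y):=f(x)+\scal{\nabla f(x)}{y-x}+h(y)+\frac1{2\gamma}\|y-x\|^2$. The functions $Q$ and $Q+\scal{u}{\cdot}$ are $(1/\gamma)$-strongly convex. By the definition of the proximal operator, their minimizers are $\bar x:=x-\gamma\GM(x)$ and $x^+$, respectively. Using in turn \eqref{eq:taylor}, \eqref{eq:growth} for $Q+\scal{u}{\cdot}$, and Young's inequality,
\begin{equation*}
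F(x^+)+\frac{1-\gamma L}{2\gamma}\|x^+-x\|^2
\le Q(x^+)
\le Q(\bar x)+\scal{u}{\bar x-x^+}-\frac{\|\bar x-x^+\|^2}{2\gamma}
\le Q(\bar x)+\frac\gamma2\|u\|^2 .
\end{equation*}
Finally, \eqref{eq:growth} for $Q$ at $y=x$ reads $Q(\bar x)\le F(x)-\frac\gamma2\|\GM(x)\|^2$.
\end{proof}

All expectations below are finite. Indeed, each $x_k^\tau$ and $v_k^\tau$ is a continuous function of finitely many draws from the compact set $[n]\times O(d)$, and so is bounded. Then $F(x_k^\tau)\ge\min F$ is bounded too, by Lemma \ref{lem:step} and induction.

\begin{lemma}[Error of the direction]\label{lem:direction}
In outer iteration $\tau$, for $0\le k<m$,
\begin{equation*}
\frac12\,\E\|v_k-\nabla f(x_k)\|^2\le\frac{dL^2}{\ell b}\,\E\|x_k-x_0\|^2+C\beta_\tau^2 .
\end{equation*}
\end{lemma}

\begin{proof}
Let $P_G:=\sum_{j=1}^\ell(Ge_j)(Ge_j)^\top$, which is an orthogonal projection. For uniform $G$, the $d$ matrices $(Ge_j)(Ge_j)^\top$ have the same law and sum to $GG^\top=I$. Hence $\E P_G=\frac\ell d I$.

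By \eqref{eq:taylor}, each difference quotient in $\hat g_i$ is within $L\beta_\tau/2$ of $\scal{\nabla f_i(x)}{Ge_j}$. The $\ell$ directions are orthonormal, so for all $x$, $i$ and $G$,
\begin{equation}\label{eq:projection}
\Big\|\hat g_i(x,G,\beta_\tau)-\frac d\ell P_G\nabla f_i(x)\Big\|\le\frac d\ell\,\sqrt\ell\,\frac{L\beta_\tau}2=:\rho .
\end{equation}
In the same way, $\|g(x,\beta_\tau)-\nabla f(x)\|\le\sqrt d\,L\beta_\tau/2\le\rho$. Set $a_j:=\nabla f_{i_j}(x_k)-\nabla f_{i_j}(x_0)$ and $z_j:=\frac d\ell P_{G_j}a_j$. Applying these bounds to the three surrogates in $v_k$ gives
\begin{equation*}
v_k=\nabla f(x_0)+\frac1b\sum_{j=1}^b z_j+r,\qquad \|r\|^2\le(3\rho)^2=C\beta_\tau^2 .
\end{equation*}
Conditionally on the past, the $z_j$ are i.i.d.\ and $G_j$ is independent of $a_j$. Therefore
\begin{equation*}
\E_kz_j=\nabla f(x_k)-\nabla f(x_0),
\qquad
\E_k\|z_j\|^2=\frac{d^2}{\ell^2}\,\E_k\scal{a_j}{P_{G_j}a_j}=\frac d\ell\,\E_k\|a_j\|^2\le\frac{dL^2}\ell\|x_k-x_0\|^2 .
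\end{equation*}
Thus $v_k-\nabla f(x_k)=\xi+r$, where the centered sample mean $\xi:=\frac1b\sum_j(z_j-\E_kz_j)$ satisfies $\E_k\|\xi\|^2\le\frac1b\E_k\|z_1\|^2$. The claim follows from $\frac12\|\xi+r\|^2\le\|\xi\|^2+\|r\|^2$.
\end{proof}

\section{Proofs of the Main Results}\label{app:proofs}

\subsection*{Proof of Theorem \ref{thm:nonconvex}}

Fix an outer iteration $\tau$. Let $s_k:=\E\|x_{k+1}-x_k\|^2$, and let $\bar s$ be the average of $s_0,\dots,s_{m-1}$. By the Cauchy-Schwarz inequality, for $0\le k<m$,
\begin{equation}\label{eq:path}
\E\|x_k-x_0\|^2\le k\sum_{j<k}s_j\le m^2\bar s .
\end{equation}
Since $dL^2m^2/(\ell b)\le\bar L^2$, Lemmas \ref{lem:step} and \ref{lem:direction} give
\begin{equation}\label{eq:key}
\E F(x_{k+1})\le\E F(x_k)-\frac\gamma2\,\E\|\GM(x_k)\|^2+\gamma C\beta_\tau^2
+\Big[\gamma\bar L^2\bar s-\frac{1-\gamma L}{2\gamma}\,s_k\Big].
\end{equation}
As $\gamma L\le\gamma\bar L\le\frac12$, the bracket is at most $(\bar s-s_k)/(4\gamma)$, and these numbers sum to zero over $k$. Summing \eqref{eq:key} over $k$ and then over $\tau$, with $x_m^\tau=x_0^{\tau+1}$, we obtain
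\begin{equation*}
\frac\gamma2\,m(T+1)\,\eta_m^T\le F(x_0^0)-\min F+\gamma mC\sum_{\tau=0}^T\beta_\tau^2 ,
\end{equation*}
which is \eqref{eq:rate}. The stepsize condition for \eqref{eq:original} implies $\gamma\le1/(2\bar L)$ and $0<\Delta\le\frac12$. So \eqref{eq:original} follows from \eqref{eq:rate}, because $2\le1/\Delta$ and $C\le3L^2d^2$. \qed

\subsection*{Proof of Corollary \ref{cor:complexity}}

The choice of $b$ gives $\bar L=L$, so \eqref{eq:rate} applies, and each of its two terms is at most $\varepsilon/2$. Since $b\le2dm^2/\ell$ and $\ell+1\le2\ell$, an outer iteration costs at most $n(d+1)+8dm^3=\mathcal O(dn)$ evaluations. The number of outer iterations is $\mathcal O(1+n^{-1/3}\varepsilon^{-1})$. \qed

\subsection*{Proof of Theorem \ref{thm:pl}}

Fix $\tau$ and let $D_k:=\E F(x_k)-\min F\ge0$. Now $\gamma L\le\gamma\bar L\le\frac13$ and $1-\gamma\mu\le\alpha$, so \eqref{eq:key} and Assumption \ref{ass:pl} give
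\begin{equation*}
D_{k+1}\le\alpha D_k+\gamma C\beta_\tau^2+\frac{\bar s-3s_k}{9\gamma}.
\end{equation*}
Multiply by $w_k:=\alpha^{m-1-k}$ and sum over $0\le k<m$. The weights lie in $[\frac13,1]$: this is clear for $m=1$, and otherwise $\alpha^{m-1}\ge(1-\frac1m)^{m-1}\ge1/\mathrm e$. Hence $\sum_kw_k(\bar s-3s_k)\le\sum_k(\bar s-s_k)=0$, and
\begin{equation*}
\E[F(x_0^{\tau+1})-\min F]\le\alpha^m\,\E[F(x_0^\tau)-\min F]+\frac{1-\alpha^m}{1-\alpha}\,\gamma C\beta_\tau^2 .
\end{equation*}
Induction on $\tau$ completes the proof. \qed

\end{document}
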